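# SHARP RATES FOR THE LARGEST-DIRECTION RULE IN SPLIT COMMON FIXED POINT PROBLEMS WITH MULTIPLE OUTPUT SETS

Claude

*Autonomous unpublished manuscript*

*Sun, Jin and Yin proposed a self-adaptive algorithm that moves along the longest of several combined directions and does not use the norms of the transfer operators. We determine its worst-case behaviour. For transfer operators of norm at most one, the smallest residual among the first $n$ iterates has exact order $n^{-1/4}$. For closed, possibly unbounded transfer operators, and data whose smoothness is measured by a nondecreasing sequence $\{\mu_m\}$, the exact order is $(\sum_{m\le n}\mu_m^{-2})^{-1/4}$. Consequently, the algorithm solves all regular problems of this smoothness if and only if $\sum\mu_m^{-2}=\infty$. When the series converges, as it does for analytic data, one linear problem with two outputs defeats every choice of relaxation parameters from a given admissible interval.*

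**Keywords:** split common fixed point, multiple output sets, self-adaptive step size, lower bound, unbounded operator.

**MSC2020:** 47H09, 47J25, 65J15.

## 1. Introduction

Let $H,H_1,\dots,H_M$ be real Hilbert spaces, linked by linear transfer operators $A_k$ from $H$ to $H_k$. Given operators $T_i:H\to H$, $i\le N$, and $S_j^k:H_k\to H_k$, $j\le L_k$, the split common fixed point problem with multiple output sets is to

$$\text{find } u\in\bigcap_{i=1}^N \mathrm{Fix}\,T_i \text{ such that } A_ku\in\bigcap_{j=1}^{L_k}\mathrm{Fix}\,S_j^k,\quad k=1,\dots,M. \tag{1}$$

We write $\Omega$ for its solution set, and we measure infeasibility by the residual

$$\Gamma(u)=\max_{i,k,j}\max\{\|u-T_iu\|,\ \|A_ku-S_j^kA_ku\|\}.$$

Problem (1) descends from the split problems of Censor and Elfving [5] and Censor and Segal [6]. It was treated by Reich et al. [11] and Sun et al. [13] with step sizes that avoid operator norms, an approach found earlier in [8, 15]. Sun, Jin and Yin [14] then covered demicontractive operators. Their Algorithm 3.1 selects the largest residual. Their Algorithm 3.2 selects the longest of the vectors

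$$u-T_iu+A_k^*(A_ku-S_j^kA_ku),$$

which we call the *largest-direction rule*. The same weak convergence theorem is proved for both. The norms $\|A_k\|$ do not enter the iterations, but both proofs use their finiteness.

The purpose of this paper is to find the best guarantees that the largest-direction rule admits, with and without bounds on these norms.

- If $\|A_k\|\le1$, the best residual among $n$ iterates has exact worst-case order $n^{-1/4}$, whereas selection by residuals gives $O(n^{-1/2})$. Under an error bound with constant $\chi$, the number of steps per digit has worst-case order $\chi^4$, against $O(\chi^2)$ (Theorem 3.4).
- For the smoothness classes of Definition 2.3, which allow unbounded operators, the exact order is $(\sum_{m\le n}\mu_m^{-2})^{-1/4}$ (Theorems 3.1 and 3.2). One linear example gives the lower bound for all relaxation sequences in a given interval. For each prescribed relaxation sequence, two linear equations suffice.
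- Strong convergence holds for all regular problems of such a class exactly when $\sum\mu_m^{-2}=\infty$ (Theorem 3.3).

The closest earlier work on unbounded operators is that of Caruso and Michelangeli [3, 4], who prove convergence of the conjugate gradient method for one equation with quasi-analytic data. The corresponding Denjoy–Carleman condition is $\sum\mu_m^{-1}=\infty$. Our examples show that this condition, and even analyticity, is insufficient for the largest-direction rule. Greedy rules for finite linear systems are compared in [10].

The upper bounds for bounded operators follow readily from the inequalities in [14]. Our use of a Hardy-type inequality is modelled on Carleman's treatment of quasi-analytic functions [2]. Our examples exploit the known tendency of greedy gradient steps to be no faster than explicit time stepping at its stability limit; see [1].

## 2. Preliminaries

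Throughout, each $A_k$ is closed and densely defined, and $G_k=A_k^*A_k$. Solutions of (1) are required to lie in $\bigcap_k\mathrm{dom}\,A_k$. We fix $\varrho\in[0,1)$ and put $\beta=(1-\varrho)/2$.

**Definition 2.1.** An operator $T$ is *$\varrho$-demicontractive* if

$$\langle u-Tu,u-u^*\rangle\ge\beta\|u-Tu\|^2\quad\text{for all } u \text{ and all } u^*\in\mathrm{Fix}\,T. \tag{2}$$

A nonexpansive operator satisfies (2) for every $\varrho$.

**Definition 2.2.** Problem (1) is *regular* if $\Omega$ is nonempty and closed, and $\mathrm{dist}(v_n,\Omega)\to0$ for every bounded sequence with $\Gamma(v_n)\to0$. It has the *error bound* $\chi$ if $\mathrm{dist}(u,\Omega)\le\chi\Gamma(u)$ on $\bigcap_k\mathrm{dom}\,A_k$.

Let $\mathcal D$ be the space of vectors $x$ for which all products $G_{k_1}\cdots G_{k_l}x$ are defined. For $x\in\mathcal D$, set

$$|x|_m=\max\{\|G_{k_1}\cdots G_{k_l}x\|:\ 0\le l\le m,\ 1\le k_1,\dots,k_l\le M\}.$$

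Fix a sequence $1=\mu_1\le\mu_2\le\cdots$, and put $P_0=1$ and $P_m=\mu_1\cdots\mu_m$.

**Definition 2.3.** Let $\kappa\ge1$. Problem (1), together with an initial point $u_1$, is of *class $(\mu,\kappa)$* if there is $z\in\Omega$ with the following properties.

(i) We have $u_1-z\in\mathcal D$, $\|u_1-z\|\le1$, and $|u_1-z|_m\le\kappa P_m$ for all $m$.

(ii) Whenever $x\in\mathcal D$, $\|x\|\le1$ and $u=z+x$, each of the vectors $v=u-T_iu$ and $v=A_k^*(A_ku-S_j^kA_ku)$ is defined, belongs to $\mathcal D$, and satisfies
$$|v|_m\le\kappa(|x|_{m+1}+P_{m+1}),\qquad m\ge0.$$

**Remark 2.1.** The condition $\|u_1-z\|\le1$ can be arranged by rescaling all norms by one factor.

For a linear equation $A_ku=b$, where $S_j^k$ is constant, we have $v=G_kx$, so (ii) holds. If $S_j^k$ is the projection onto a ball with centre $b$, then (ii) holds when $A_k^*(A_kz-b)\in\mathcal D$ and $|A_k^*(A_kz-b)|_m\le\kappa P_{m+1}$ for all $m$.

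If $\|A_k\|\le a$ for all $k$, with $a\ge1$, then (2) gives $\|v\|\le a^2\|x\|/\beta$. Hence every consistent problem considered in [14] is, after rescaling, of class $((1,a^2,a^2,\dots),\,a^2/\beta)$.

**Lemma 2.1** (Hardy [7])**.** *For $q\ge2$ and $b_1,\dots,b_n\ge0$,*
$$\sum_{m=1}^n\Big(\frac1m\sum_{\nu=1}^m b_\nu\Big)^q\le\Big(\frac q{q-1}\Big)^q\sum_{\nu=1}^n b_\nu^q\le4\sum_{\nu=1}^n b_\nu^q.$$

**Lemma 2.2** (Schauder–Tychonoff [12])**.** *Every continuous self-map of a product of nonempty compact intervals, with the product topology, has a fixed point.*

The next statement is the standard moment inequality.

**Lemma 2.3.** *If $y=A_k^*r\in\mathcal D\setminus\{0\}$ and $m\ge1$, then $(\|y\|/\|r\|)^{2m}\le\|G_k^my\|/\|y\|$.*

*Proof.* Let $b_0,b_1,b_2,\dots$ be the norms of $r,\ y,\ A_ky,\ G_ky,\ A_kG_ky,\dots$. The Cauchy–Schwarz inequality gives $b_l^2\le b_{l-1}b_{l+1}$. Thus the ratios $b_{l+1}/b_l$ do not decrease, and $(b_1/b_0)^{2m}\le b_{2m+1}/b_1$. □

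## 3. Main results

Assume that all $T_i$ and $S_j^k$ are $\varrho$-demicontractive, and fix $[c,d]\subset(0,1-\varrho)$. To compare selection rules, we introduce an exponent $p\in[1,2]$ and write

$$B_n=\sum_{m=1}^n\mu_m^{-p},\qquad n\in\mathbb N\cup\{\infty\}.$$

**Algorithm 3.1.** *Start from $u_1$. Given $u_n$, proceed as follows.*

1. *For every triple $(i,k,j)$, compute*
$$a=u_n-T_iu_n,\quad r=A_ku_n-S_j^kA_ku_n,\quad s=(\|a\|^2+\|r\|^2)^{1/2},\quad g=a+A_k^*r.$$
2. *Select a triple with the largest score $\phi=s^{2-p}\|g\|^{p-1}$, where $0^0=1$. Denote its data by $k_n,a_n,r_n,s_n,g_n,\phi_n$.*
3. *Stop if $\phi_n=0$. Otherwise take $\theta_n\in[c,d]$ and put*
$$\tau_n=\theta_n\frac{s_n^2}{\|g_n\|^2},\qquad u_{n+1}=u_n-\tau_ng_n.$$

For $p=2$ this is exactly Algorithm 3.2 of [14]. The case $p=1$ serves as a benchmark. It selects by residuals, and it is Algorithm 3.1 of [14] when all $T_i=I$.

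**Remark 3.1.** For every triple and every $z'\in\Omega$, inequality (2) gives

$$\langle g,u_n-z'\rangle=\langle a,u_n-z'\rangle+\langle r,A_ku_n-A_kz'\rangle\ge\beta s^2. \tag{3}$$

Hence $g=0$ if and only if $s=0$, and the algorithm stops precisely at solutions. In that event we extend the sequence by repeating its last term. Otherwise $\phi_n^2=s_n^2(\theta_n/\tau_n)^{p-1}$, and (3) yields

$$\|u_n-z'\|^2-\|u_{n+1}-z'\|^2\ge(1-\varrho-\theta_n)\tau_ns_n^2\ge(1-\varrho-d)\tau_n^p\phi_n^2. \tag{4}$$

For a problem of class $(\mu,\kappa)$, induction now shows that the iterates are well defined, with $u_n-z\in\mathcal D$ and $\|u_n-z\|\le1$.

**Theorem 3.1.** *Let $1\le p\le2$. For every problem of class $(\mu,\kappa)$ and every run of Algorithm 3.1,*
$$\min_{\nu\le n}\Gamma(u_\nu)\le C\,B_n^{-1/(2p)},\qquad n\in\mathbb N,$$
*where $C$ depends only on $\kappa,\varrho,c,d$.*

*Proof.* Put $x_\nu=u_\nu-z$, $y_\nu=A_{k_\nu}^*r_\nu$ and $\delta=\min_{\nu\le n}\Gamma(u_\nu)$. We may assume $\delta>0$. By (3), every triple has $\|g\|\ge\beta s^2$, so
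$$\beta^{p-1}s^p\le\phi\le\beta^{p/2-1}\|g\|^{p/2}.$$
At each step $\nu\le n$, some triple has $s\ge\delta$. Therefore $\phi_\nu\ge\beta^{p-1}\delta^p$. Using (4) as well, we obtain

$$\|g_\nu\|\ge\beta\delta^2,\qquad \sum_{\nu\le n}\tau_\nu^p\le\frac{\delta^{-2p}}{(1-\varrho-d)\beta^2}. \tag{5}$$

It remains to bound the last sum from below. Set $X=4\kappa^2/(\beta\delta^2)$. Definition 2.3 gives $\|g_1\|\le4\kappa^2$, so $X\ge1$. Let $m_0$ be the least positive integer with $2^{m_0}\ge X$. Then $m_0\le2X^p$.

Fix $m$ with $m_0\le m\le n$, and put
$$\Lambda=\mu_{2m},\qquad w_0=1,\qquad w_l=\Lambda^{l-1}\ \ (l\ge1),\qquad \Pi_\nu=\prod_{i<\nu}(1+4\kappa\Lambda\tau_i).$$
Then $w_{l+1}\le\Lambda w_l$, and $P_l\le w_l$ for $l\le2m$. We claim that, for $\nu\le m$,

$$|x_\nu|_l\le\kappa\Pi_\nu w_l,\qquad 0\le l\le2m+1-\nu. \tag{6}$$

For $\nu=1$ this follows from Definition 2.3(i). If (6) holds for $\nu$, then Definition 2.3(ii) gives

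$$|a_\nu|_l,\ |y_\nu|_l\le2\kappa^2\Pi_\nu w_{l+1},\qquad 0\le l\le2m-\nu. \tag{7}$$

In this range, $|x_{\nu+1}|_l\le\kappa\Pi_\nu(1+4\kappa\Lambda\tau_\nu)w_l$, which proves the claim.

Let $\nu\le m$. If $\|y_\nu\|\le\|a_\nu\|$, then $\tau_\nu\ge c/4$. Otherwise $\|y_\nu\|\ge\|g_\nu\|/2\ge\beta\delta^2/2$. In that case, Lemma 2.3 and (7) with $l=m$ give
$$\tau_\nu\ge\frac{c\|r_\nu\|^2}{4\|y_\nu\|^2}\ge\frac c4\Big(\frac{\|y_\nu\|}{|y_\nu|_m}\Big)^{1/m}\ge\frac{c}{4\Lambda}(X\Pi_\nu)^{-1/m}.$$
In both cases, $\Lambda\tau_\nu\ge(c/8)\,\Pi_{m+1}^{-1/m}$.

Put $h=\frac1m\sum_{\nu\le m}\sqrt{\Lambda\tau_\nu}$. The arithmetic–geometric mean inequality gives $\Pi_{m+1}^{1/(2m)}\le1+2\sqrt\kappa\,h$. Hence $h(1+2\sqrt\kappa\,h)\ge\sqrt{c/8}$, and so $h\ge c_1$ for some $c_1=c_1(c,\kappa)\in(0,1]$. We have shown that
$$\frac1m\sum_{\nu\le m}\sqrt{\tau_\nu}\ge\frac{c_1}{\sqrt{\mu_{2m}}},\qquad m_0\le m\le n.$$
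Lemma 2.1 with $q=2p$ and (5) now give
$$B_n\le1+2\sum_{m\le n}\mu_{2m}^{-p}\le2m_0+8c_1^{-4}\sum_{\nu\le n}\tau_\nu^p\le C'\delta^{-2p},$$
where $C'$ depends only on $\kappa,\varrho,c,d$. □

For the lower bound, we make one output keep a long direction while its residual is small, so that a second output is never selected. The first task is to keep the step sizes of a single output small.

We work in complex $\ell^2$ spaces, regarded as real Hilbert spaces. Let $G\ge0$ be diagonal and let $\sigma\in\{e^{\mathrm i\pi/3},1\}$. With transfer operator $G^{1/2}$ and output operator $S=(1-\sigma)I$, the iteration is

$$x_{\nu+1}=(I-\sigma\tau_\nu G)x_\nu,\qquad\tau_\nu=\theta_\nu\frac{\langle Gx_\nu,x_\nu\rangle}{\|Gx_\nu\|^2}. \tag{8}$$

We treat two cases.

- **(A)** $\sigma=e^{\mathrm i\pi/3}$, so that $S$ is a rotation. The construction must work for all sequences $\{\theta_\nu\}\subset[c,d]$ at once.
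- **(B)** $\sigma=1$, so that $S=0$. The construction may depend on a given sequence $\{\theta_\nu\}\subset[c,d]$.

When $n=\infty$, the range $\nu\le n$ means all $\nu\in\mathbb N$.

**Lemma 3.1.** *Let $n\in\mathbb N\cup\{\infty\}$ and $B_n<\infty$. In each of the cases (A) and (B), there is a positive nonincreasing sequence $\{t_\nu\}_{\nu\le n}$ with*
$$t_1\ge1,\qquad\sum_{\nu\le n}t_\nu^p\le C(c,d)\,B_n,$$
*which has the following property.*

*Let $G_-$ be diagonal with $0\le G_-\le c/(4t_1)$, and let $\|y\|\le1$ and $G_-y\ne0$. Then there are a diagonal operator $G_+\ge0$ and a vector $h$, with $\|G_+^mh\|\le P_m/2$ for all $m\ge0$, such that iteration (8) with*
$$G=G_-\oplus G_+,\qquad x_1=y\oplus h$$
*satisfies $\tau_\nu\le t_\nu$ for all $\nu\le n$. If $n<\infty$, then $G_+$ acts on a finite-dimensional space.*

*Proof.* If $n<\infty$, replace $\mu_m$ by $\min\{\mu_m,\mu_n\}$. This preserves $B_n$ and does not increase any $P_m$.

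**Case (A).** Put $K=4/c$ and $q=4\log_3K$, and define
$$l_m=\lfloor\log_K\mu_m\rfloor,\qquad N_l=\sum_{m\ge1}(l-l_m)_+\in[0,\infty]\quad(l=0,1,\dots).$$
Then $N_0=0$, and $N_l\ge l$ because $l_1=0$. For each $l$ with $N_l<\infty$, give $G_+$ the eigenvalue $K^l$ and give $h$ the coordinate $\xi_l=K^{-N_l-l-1}$. There are finitely many such $l$ when $n<\infty$. Since
$$K^{lm}\xi_l\le K^{-l-1}\prod_{i\le m}K^{\min\{l,l_i\}}\le K^{-l-1}P_m,$$
we have $\|G_+^mh\|\le P_m/2$.

Define
$$t_\nu=\min\{K^{3-l}:\ qN_l\le\nu-1\}.$$
If $t_\nu=K^{4-l}$ with $l\ge1$, then $\nu<qN_l+1$. Hence the number of such $\nu\le n$ is at most
$$(q+1)\min\{n,N_l\}\le(q+1)\sum_{m\le n}(l-l_m)_+.$$
For the last inequality, note that the sum either equals $N_l$ or has all its terms at least one. It follows that
$$\sum_{\nu\le n}t_\nu^p\le(q+1)K^{4p}\sum_{m\le n}\sum_{l\ge1}(l-l_m)_+K^{-pl}\le2(q+1)K^8B_n.$$

We now prove $\tau_\nu\le t_\nu$. Fix $l$ with $N_l<\infty$. Split $x_\nu=x_\nu'+x_\nu''$, where $x'_\nu$ corresponds to the eigenvalues at least $K^l$. All other eigenvalues are at most $K^{l-1}$. Put
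$$U_\nu=\langle Gx'_\nu,x'_\nu\rangle,\quad V_\nu=\langle Gx''_\nu,x''_\nu\rangle,\quad R_\nu=\frac{U_\nu}{V_\nu},\quad \zeta_\nu=\frac{\tau_\nu\|Gx'_\nu\|^2}{U_\nu}\ge\tau_\nu K^l.$$
A step multiplies the squared modulus of a coordinate with eigenvalue $\lambda$ by $w(\tau_\nu\lambda)$, where $w(t)=|1-\sigma t|^2=1-t+t^2$. For $t\ge0$,
$$\tfrac34\max\{1,t^2\}\le w(t)\le\max\{1,t^2\}.$$
In particular, $U_\nu$ and $V_\nu$ stay positive. Jensen's inequality gives $U_{\nu+1}\ge w(\zeta_\nu)U_\nu$, while $V_{\nu+1}\le\max\{1,\zeta_\nu^2/K^2\}V_\nu$. Thus

$$R_{\nu+1}\ge\frac34\cdot\frac{\max\{1,\zeta_\nu^2\}}{\max\{1,\zeta_\nu^2/K^2\}}\,R_\nu\ge\frac34R_\nu. \tag{9}$$

The formula for $\tau_\nu$ gives
$$cV_\nu\le\theta_\nu(U_\nu+V_\nu)=\tau_\nu\|Gx_\nu\|^2\le\zeta_\nu(U_\nu+V_\nu/K).$$
If $R_\nu\le1/K$, this forces $\zeta_\nu\ge2$, and the first inequality in (9) gives $R_{\nu+1}\ge3R_\nu$. If $R_\nu>1/K$, then (9) gives $R_{\nu+1}\ge K^{-2}$. By induction,
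$$R_\nu\ge\min\{3^{\nu-1}R_1,\ K^{-2}\}.$$
Since $V_1\le1$, we have $R_1\ge\xi_l^2\ge K^{-4N_l-2}$. Hence $R_\nu\ge K^{-2}$ whenever $\nu-1\ge qN_l$, and then
$$\tau_\nu\le\frac{U_\nu+V_\nu}{K^lU_\nu}\le(1+K^2)K^{-l}\le K^{3-l}.$$
This proves $\tau_\nu\le t_\nu$ for every choice of the $\theta_\nu$.

**Case (B).** Put $\bar R=1/(1-d)$, $Z=2+2\bar R/c$ and $K=1+16\bar R/c$. Define
$$\ell_\nu=\tfrac12K^{\lfloor\log_K\mu_\nu\rfloor},\qquad t_\nu=Z/\ell_\nu\le2ZK/\mu_\nu.$$
The required bound on $\sum t_\nu^p$ is immediate.

Partition the indices $\nu\le n$ into maximal blocks $J$ on which $\ell_\nu$ has a constant value $\ell_J$. Each block is finite because $B_n<\infty$. Let $f(J)$ be its first index. We shall use one coordinate per block and annihilate it at the end of that block.

For a point $(\zeta_\nu,R_\nu)_{\nu\le n}$ of $\mathcal K=\prod_{\nu\le n}([1,Z]\times[0,\bar R])$, define
$$\tau_\nu=\zeta_\nu/\ell_\nu,\qquad y_1=y,\qquad y_{\nu+1}=(I-\tau_\nu G_-)y_\nu,\qquad e_\nu=\langle G_-y_\nu,y_\nu\rangle.$$
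Since $\tau_\nu\|G_-\|\le c/4$, the numbers $e_\nu$ are positive and nonincreasing. Put
$$E_{J,\nu}=R_{f(J)}\,e_{f(J)}\prod_{i=\nu}^{f(J)-1}(\tau_i\ell_J-1)^{-2}\qquad(\nu\le f(J)),$$
$$\gamma_\nu=\theta_\nu-\frac{\tau_\nu\|G_-y_\nu\|^2}{e_\nu}-\sum_{J:\,f(J)>\nu}\frac{E_{J,\nu}}{e_\nu}(\tau_\nu\ell_J-\theta_\nu).$$

If $J$ is the $k$th block after the one containing $\nu$, then $\tau_\nu\ell_J\ge K^k$, and all factors in the product are at most one. The corresponding summand therefore lies in $[0,4\bar RK^{-k}]$. The series converges uniformly, with sum at most $c/4$. Thus $\gamma_\nu$ is continuous on $\mathcal K$ and takes values in $[c/2,1]$.

If $\nu$ is last in its block, set $\zeta'_\nu=1$. Otherwise define $\zeta'_\nu\ge1$ by
$$\frac{(\zeta'_\nu-1)^2}{\zeta'_\nu-\theta_\nu}=\frac{R_{\nu+1}e_{\nu+1}}{\gamma_\nu e_\nu}.$$
As a function of $\zeta_\nu'\in[1,\infty)$, the left side increases continuously from $0$ to $\infty$, and it is at least $\zeta'_\nu-2$. The right side is at most $2\bar R/c$. Hence $\zeta'_\nu\le Z$. Set $R'_\nu=\gamma_\nu/(\zeta'_\nu-\theta_\nu)\in[0,\bar R]$.

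This defines a continuous self-map of $\mathcal K$, which has a fixed point by Lemma 2.2. At that point,

$$R_\nu(\zeta_\nu-\theta_\nu)=\gamma_\nu. \tag{10}$$

Moreover, $R_{\nu+1}e_{\nu+1}=(\zeta_\nu-1)^2R_\nu e_\nu$ inside each block, and $\zeta_\nu=1$ at its last index.

For each block $J$, give $G_+$ the eigenvalue $\ell_J$ and give $h$ the coordinate $\xi_J=(E_{J,1}/\ell_J)^{1/2}$. Apply the steps $I-\tau_\nu G$ to $y\oplus h$. The contribution of coordinate $J$ to $\langle Gx_\nu,x_\nu\rangle$ is $E_{J,\nu}$ before the block $J$, is $R_\nu e_\nu$ during it, and is zero afterwards. Multiplying (10) by $e_\nu$ therefore gives
$$\tau_\nu\|Gx_\nu\|^2=\theta_\nu\langle Gx_\nu,x_\nu\rangle.$$
So these are exactly the steps of (8), and $\tau_\nu\le t_\nu$.

Finally, $(\tau_i\ell_J-1)^{-1}\le2\ell_i/\ell_J\le\min\{1,\mu_i/\ell_J\}$ for $i<f(J)$, while $\ell_J\le\mu_i$ for $i\ge f(J)$. Hence
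$$\ell_J^{2m}\xi_J^2\le\bar Re_1P_m^2/\ell_J.$$
Since $\sum_J\ell_J^{-1}\le4$ and $e_1\le c/(8Z)\le1/(16\bar R)$, we obtain $\|G_+^mh\|^2\le P_m^2/4$. □

**Theorem 3.2.** *Let $1<p\le2$, $n\in\mathbb N\cup\{\infty\}$ and $B_n<\infty$. There is a problem of class $(\mu,1)$, with $N=1$, $T_1=I$ and the two output constraints*
$$A_1u\in\mathrm{Fix}\,S,\qquad \eta u=0,\qquad\text{where }\ \eta\ge C(c,d)^{-1}B_n^{-1/(2p)},$$
*such that Algorithm 3.1 satisfies, for some unit vector $e$,*
$$\langle u_\nu,e\rangle=\tfrac12\quad\text{and}\quad\Gamma(u_\nu)\ge\tfrac\eta2\qquad\text{for all }\nu\le n.$$
*The problem has $\Omega=\{0\}$ and the error bound $1/\eta$, and it is finite-dimensional if $n<\infty$. Either of the following can be arranged.*

*(A) $S$ is a linear isometry, and the same problem and initial point work for every sequence $\{\theta_\nu\}\subset[c,d]$.*

*(B) $S=0$, for any sequence $\{\theta_\nu\}\subset[c,d]$ given in advance.*

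*Proof.* Take $\{t_\nu\}$ from the corresponding case of Lemma 3.1. If $n<\infty$, put $t_{n+1}=0$. If $n=\infty$, note that $t_\nu\to0$. Set
$$b=\frac{c}{16\sum_{\nu\le n}t_\nu^p},\qquad \eta^{2p}=\frac{cb}4.$$
Then $\eta\le1$, and $\eta$ has the stated lower bound.

Let $G_-$ have eigenvalues $\lambda_i$, and let $y$ have coordinates $y^{(i)}\ge0$, for $0\le i\le n$. We take $\lambda_0=0$ and $y^{(0)}=1/2$, and for $i\ge1$ we take
$$\lambda_i=\frac{c}{4(t_1+\dots+t_i)},\qquad\lambda_i(y^{(i)})^2=b\,(t_i^{p-1}-t_{i+1}^{p-1}).$$
Changing the order of summation gives
$$\sum_{i\ge1}(y^{(i)})^2=\frac{4b}c\sum_{\nu\le n}t_\nu^p=\frac14.$$
Lemma 3.1 now supplies $G$ and $x_1=y\oplus h$.

Put $A_1=G^{1/2}$, $S_1^1=S=(1-\sigma)I$, $A_2=\eta I$, $S_1^2=0$ and $u_1=x_1$. Both output operators are linear and nonexpansive. Since $\Gamma(u)\ge\eta\|u\|$, we have $\Omega=\{0\}$ and the stated error bound.

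The estimate $\|G^mx_1\|^2\le\frac12+\frac14P_m^2\le P_m^2$, together with $\eta\le1$, verifies Definition 2.3(i) with $z=0$ and $\kappa=1$. The vectors in Definition 2.3(ii) are $0$, $\sigma G_1x$ and $G_2x$, so that condition also holds.

Let $\{x_\nu\}$ be the sequence (8). By (4), applied to the first output alone, $\|x_\nu\|\le1$. For $\nu\le i\le n$,
$$\prod_{l<\nu}|1-\sigma\tau_l\lambda_i|^2\ge1-2\lambda_i\sum_{l<\nu}t_l\ge\frac12.$$
Summing over these coordinates gives $\langle Gx_\nu,x_\nu\rangle\ge\frac b2t_\nu^{p-1}$. The squared score of the first output at $x_\nu$ is therefore
$$\langle Gx_\nu,x_\nu\rangle\Big(\frac{\theta_\nu}{\tau_\nu}\Big)^{p-1}\ge\frac b2\,c^{p-1}\ge\frac{cb}2.$$
The squared score of the second output is $\eta^{2p}\|x_\nu\|^2\le cb/4$.

By induction, Algorithm 3.1 selects the first output at every step $\nu\le n$, without ties, and $u_\nu=x_\nu$. The coordinate with eigenvalue $\lambda_0=0$ stays equal to $1/2$. Taking $e$ to be its basis vector completes the proof. □

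**Theorem 3.3.** *For $1<p\le2$, the following are equivalent.*

*(i) $\sum_{m=1}^\infty\mu_m^{-p}=\infty$.*

*(ii) For every $\kappa$, every run of Algorithm 3.1 on a problem of class $(\mu,\kappa)$ satisfies $\inf_n\Gamma(u_n)=0$.*

*(iii) For every $\kappa$, every run on a regular problem of class $(\mu,\kappa)$ converges strongly to a solution.*

*If (i) fails, there is a regular linear problem of class $(\mu,1)$ on which no run has a weak cluster point in $\Omega$. The implications (i)$\Rightarrow$(ii)$\Rightarrow$(iii) also hold for $p=1$.*

*Proof.* Theorem 3.1 shows that (i) implies (ii).

Assume (ii), and let the problem be regular. Then $\inf_n\mathrm{dist}(u_n,\Omega)=0$. By (4), these distances are nonincreasing, and $\|u_m-u_n\|\le2\,\mathrm{dist}(u_n,\Omega)$ for $m\ge n$. Hence $\{u_n\}$ converges strongly to a point of the closed set $\Omega$.

If (i) fails, apply Theorem 3.2(A) with $n=\infty$. The resulting problem is regular and has $\Omega=\{0\}$, but every weak cluster point $u$ satisfies $\langle u,e\rangle=1/2$. Thus (iii) fails. □

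**Remark 3.2.** Take $p=2$ and $\mu_m=m^\alpha$, so that $P_m=(m!)^\alpha$. Theorems 3.1 and 3.2 give the following exact orders.

| Smoothness | Worst case of $\min_{\nu\le n}\Gamma(u_\nu)$ |
|---|---|
| $0\le\alpha<1/2$ | $n^{-(1-2\alpha)/4}$ |
| $\alpha=1/2$ | $(\log n)^{-1/4}$ |
| $\alpha>1/2$ | bounded away from zero |

For $\alpha\le1$ the initial error is an analytic vector in the sense of Nelson [9]. For $1/2<\alpha\le1$, the example with $n=\infty$ separates the first two algorithms of [14]. Their Algorithm 3.1 converges strongly to the solution. Their Algorithm 3.2 stays at distance at least $1/2$ from it, and in case (A) no random or adaptive choice of $\theta_n\in[c,d]$ changes this.

We finish with the setting of [14], where no smoothness assumption is needed.

**Theorem 3.4.** *Let $1\le p\le2$, $\Omega\ne\emptyset$ and $\|A_k\|\le1$ for all $k$.*

*(i) If $\mathrm{dist}(u_1,\Omega)\le1$, then $\min_{\nu\le n}\Gamma(u_\nu)\le C(\varrho,c,d)\,n^{-1/(2p)}$. If $p>1$, then for every $n$ and every given $\{\theta_\nu\}$ this order is attained by two equations $A_1u=0$, $A_2u=0$ in $\mathbb R^3$.*

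*(ii) Under the error bound $\chi\ge1$, with $c_0=(1-\varrho-d)c^2\beta^2/4$,*
$$\mathrm{dist}(u_{n+1},\Omega)^2\le(1-c_0\chi^{-2p})\,\mathrm{dist}(u_n,\Omega)^2.$$
*For every $\chi\ge1$ there is a linear problem in $\mathbb R^2$ with this error bound on which every run, from any initial point, satisfies*
$$\mathrm{dist}(u_{n+1},\Omega)^2\ge(1-\chi^{-2p})\,\mathrm{dist}(u_n,\Omega)^2.$$

*Proof.* Fixed point sets of demicontractive operators are closed and convex, so $\Omega$ is closed and convex.

(i) Use Remark 2.1 and Theorems 3.1 and 3.2(B) with $\mu_m\equiv1$. In the construction there is one block, with eigenvalue $1/2$. The numbers $t_1,\dots,t_n$ are equal, so only $y^{(0)}$ and $y^{(n)}$ are nonzero. All coordinates are real, and deleting the zero ones leaves a problem in $\mathbb R^3$.

(ii) Let $D=\mathrm{dist}(u_n,\Omega)>0$, and take $z'=\mathrm{Proj}_\Omega u_n$ in (3). Then
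$$\phi_n\ge(\beta/D)^{p-1}\Gamma(u_n)^p\ge\beta\chi^{-p}D.$$
Also $\|g_n\|^2\le2s_n^2$, so $\tau_n\ge c/2$. The upper estimate follows from (4).

For the example, identify $\mathbb R^2$ with $\mathbb C$. Take $T_1=A_1=I$, $A_2=\chi^{-1}I$, $S_1^2=0$ and $S_1^1u=\omega u$, where $|\omega|=1$ and $|1-\omega|=2\chi^{-p}$. Then $\Omega=\{0\}$ and $\Gamma(u)\ge|u|/\chi$. The two scores are $2\chi^{-p}|u_n|$ and $\chi^{-p}|u_n|$, so the first output is always selected. Consequently,
$$|u_{n+1}|^2=\big(1-\theta_n(1-\theta_n)|1-\omega|^2\big)|u_n|^2\ge(1-\chi^{-2p})|u_n|^2.\qquad\square$$

## 4. Conclusion

The two selection rules of [14] share a weak convergence theorem, but their worst cases differ. For bounded transfer operators, the largest-direction rule squares the dependence of the iteration bound on the residual tolerance and on the error bound constant. For unbounded transfer operators, its exact smoothness threshold on regular problems is $\sum\mu_m^{-2}=\infty$, which the analytic class does not satisfy.

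Our residual estimates concern the best iterate. We make no claim about weak convergence of the whole sequence when the transfer operators are unbounded and the problem is not regular.
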